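# Bayes-Optimal In-Context Learning with Label Noise at Every Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-optimal in-context learner weighs $2^N$ tasks against the $m$ examples in its context. For $\kappa$-local task families with small $\kappa$, Li showed that this takes time $\mathrm{poly}(m)\,2^{o(N)}$ when the labels are clean. With label noise, Li's bound is subexponential only when $\kappa m=o(N\sqrt{\log N})$. We remove the restriction on $m$.

- **Noisy contexts of every length.** For all inputs and every task, with probability $1-2^{-N}$ over the noise, the posterior predictive and posterior samples can be computed to accuracy $2^{-N}$ in time $\mathrm{poly}(m)\,2^{o(N)}$. At a fixed noise rate this holds up to locality $(\log N)^{1/3-o(1)}$. At fixed locality it holds up to noise rate $1/2-N^{-1/(\log\log N)^6}$.
- **Exact counting in the worst case.** On every context, the descriptions with at most $t$ errors can be counted with an exponent that depends on $N+t$ and not on $m$.
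- **Limits.** Li's conditional lower bounds persist under random noise. Extending our algorithm to arbitrary labels would solve dense Max-$\kappa$-SAT in subexponential time.

The main tool is a sparsification lemma for clauses that may be violated. The upper bounds are unconditional and are proved in full.

## 1 Introduction

The Bayesian account of in-context learning says that a trained model predicts with the posterior over tasks, given its context [XRLM22]. Li [Li26b] asked how much computation this requires when each label depends on few bits of the task. Without noise the posterior is uniform on the solutions of a CNF, so the refutations of the Exponential Time Hypothesis [Ope26, Cla26] apply at every context length.

Noise changes the problem. Every description now has positive weight, and even the true task errs on a constant fraction of the examples. The posterior is the Gibbs measure of a constraint system that can be arbitrarily dense. The noisy half of [Li26b, Theorem A(1)] accordingly has exponent $O(\kappa m/\sqrt{\log m})$, which is no better than enumeration once $m\ge N\sqrt{\log N}$. Truncating the context does not help to compute the posterior, since the discarded examples may be the only ones that concern the query.

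We show that random noise does not force this loss.

### 1.1 The model

We use the model of [Li26b]. A task is a description $w\in\{0,1\}^N$, and its label $h_w(x)$ depends on at most $\kappa$ bits of $w$ for each input $x$. A context $S$ lists $m$ inputs with the labels of one task, each flipped independently with probability $\eta<1/2$. The prior is uniform, $\pi_S$ is the posterior, and $p_S(x)$ is the posterior probability that $h_w(x)=1$. We write
$$\beta=1-2\eta,\qquad \lambda=\log(2/\beta).$$

### 1.2 Results

**Theorem A (Noisy inference at every context length; Lemma 5.2 and Theorem 5.4).** *Let $\eta\in(0,1/2)$ be rational, and put*
$$E=\frac{N(\log\log N)^{3/2}}{\sqrt{\log N}}\cdot\kappa\,\min\{\lambda,\ \kappa\log\log N\}\,\sqrt{\lambda+\kappa\log\log N}.\tag{1}$$
*There is a randomized algorithm that runs in time $2^{O(E)}$ times a polynomial in the input size and has the following guarantee. Fix any $\kappa$-local class, any task and any inputs $x_1,\dots,x_m$. With probability at least $1-2^{-N}$ over the noise, the context $S$ is such that:*

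1. *for every query $x$, the algorithm returns $p_S(x)$ within $2^{-N}$, with probability at least $1-2^{-N}$;*
2. *the algorithm samples within statistical distance $2^{-N}$ of $\pi_S$.*

*Both statements remain true if an adversary then changes up to $N/\beta$ labels of $S$.*

At a fixed noise rate, $E=O(\kappa^{3/2}N(\log\log N)^2/\sqrt{\log N})$. The table lists the ranges in which the exponent is $o(N)$.

| Setting | [Li26b, Theorem A(1)] | This paper |
|---|---|---|
| fixed $\eta>0$ | $\kappa m=o(N\sqrt{\log N})$ | every $m$, for $\kappa=o\big((\log N)^{1/3}/(\log\log N)^{4/3}\big)$ |
| fixed $\kappa$, $\eta\to1/2$ | $m=o(N\sqrt{\log N})$ | every $m$, for $\lambda=o\big(\log N/(\log\log N)^5\big)$ |

The risk bound of [Li26b, Theorem 3.3] becomes nontrivial at about $N/\beta^2$ examples. At that length the earlier algorithm is subexponential only for $\beta\gg(\log N)^{-1/4}$, whereas ours allows $\beta=N^{-1/(\log\log N)^6}$. Theorem A also gives a learner whose risk exceeds the Bayes risk by at most $4\cdot2^{-N}$ at every context length (Corollary 5.5).

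The second result makes no assumption on the labels.

**Theorem B (Descriptions with few errors; Theorem 4.4).** *For every context and every $t$, the numbers of descriptions with exactly $0,1,\dots,t$ errors can be computed exactly, with failure probability at most $2^{-N}$, in time*
$$\mathrm{poly}(N,m)\cdot2^{O(\kappa^{3/2}(N+t)(\log\log N)^2/\sqrt{\log N})}.$$

The third result limits how far Theorem A can be improved.

**Theorem C (Limits; Propositions 6.1 and 6.2).** *Fix a rational $\eta\in(0,1/2)$, and consider arbitrary inputs and tasks with random noise.*

1. *Under CNF-SETH, for every $\gamma>0$, inference needs time $2^{(1-\gamma)N}$ at some locality $O(\log N)$.*
2. *Under the length form of ETH, it needs time $2^{N/\mathrm{polylog}\,N}$ at locality 3.*

*For arbitrary labels, inference is at least as hard as Max-$\kappa$-SAT with any number of clauses.*

### 1.3 Techniques

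**Changing the centre.** A posterior sample disagrees with about $\eta m$ of the observed labels. Two posterior samples, however, disagree with each other on only $O(N/\beta^2)$ examples, whatever $m$ is. We therefore write clauses that express agreement with a reference description. Almost all of the posterior violates few of them. A sample for one prefix of the context serves as the reference for the next.

**Sparsification with violations.** The sparsification lemma [IPZ01] simplifies a formula on the assumption that every clause holds. We prove a version for clause lists with multiplicities, of which $N\log N$ may fail.

**Moments.** When $\beta$ is small, $N/\beta^2$ violations are too many to track. We monitor a $\beta^2$ fraction of the clauses and restrict to descriptions with $O(N)$ monitored violations. On this set the log-likelihood varies by $O(N)$, so $O(N)$ moments of the error count approximate the posterior. We compute these moments exactly by the interpolation method of [Ope26].

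### 1.4 What is new

The new contributions are Lemma 3.1, the reduction of the noisy posterior to moments on a monitored set, Theorem A, and the dependence on $t$ in Theorem B. Theorem C consists of short reductions.

The summation method of Theorem 4.1 is due to [Ope26]. We prove the form we need, with all parameters explicit, and claim no novelty for it. The case $t=0$ of Theorem B raises the noiseless locality in [Li26b] from $(\log N)^{1/4-o(1)}$ to $(\log N)^{1/3-o(1)}$. We attribute this gain to the same method; see also [CMZ26, Appendix A].

The noisy algorithm of [Li26b] is deterministic and exact on all labelings. Ours is randomized, has error $2^{-N}$, and excludes a $2^{-N}$ fraction of noise outcomes.

### 1.5 Organization

Section 2 sets up notation. Section 3 sparsifies clause lists, Section 4 counts, and Section 5 computes the noisy posterior. Section 6 gives the lower bounds. Sections 7 and 8 cover related work and open problems. The body contains sketches, and the appendices contain complete proofs.

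## 2 Preliminaries

### 2.1 Local classes and posteriors

Logarithms are binary, and $L=\lceil\log N\rceil$. We assume that $N$ exceeds an absolute constant, since enumeration handles smaller $N$. The symbol poly denotes a polynomial in $N$ and the input length.

A *$\kappa$-local class* [Li26a] gives each input $x$ a set $R(x)\subseteq[N]$ of size at most $\kappa$ and a predicate $f_x$, both computable in polynomial time, and sets $h_w(x)=f_x(w|_{R(x)})$. Two examples have $\kappa$-sparse inputs $x\in\{-1,0,1\}^N$ and signs $\sigma_i=2w_i-1$:

- binarized perceptrons $\mathsf{BP}_\kappa$ output $\mathbf 1[\langle\sigma,x\rangle\ge0]$;
- literal disjunctions $\mathsf{LD}_\kappa$ output 1 when $x_i=\sigma_i$ for some $i$.

For $S=((x_j,y_j))_{j\le m}$, let $S_i$ be the prefix of length $i$, and put
$$e_i(w)=|\{j\le i:h_w(x_j)\ne y_j\}|,\qquad d_i(w,w')=|\{j\le i:h_w(x_j)\ne h_{w'}(x_j)\}|.$$
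With $\mu=\eta/(1-\eta)=(1-\beta)/(1+\beta)$, the posterior $\pi_{S_i}(w)$ is proportional to $\mu^{e_i(w)}$.

An *episode* draws a uniform task, and then a context and a test example with independent inputs from one distribution. The *risk* of a learner is its probability of mispredicting the noisy test label. The *Bayes risk* $R_m^*$ is the risk of $\mathbf 1[p_S(x)\ge1/2]$.

### 2.2 Clause lists

A *clause list* $\mathcal C$ is a finite sequence of non-tautological clauses of width at most $\kappa$ on $w_1,\dots,w_N$. Repeated and empty clauses are allowed, and all counts include multiplicity.

The *violation polynomial* of a clause is the product of $1-w_i$ over its positive literals and $w_i$ over its negative literals. For a sublist $J$, let $v_J(w)$ be the number of clauses of $J$ that $w$ violates.

A clause is *live* for a CNF $\Gamma$ if it contains no clause of $\Gamma$ as a subset. Solutions of $\Gamma$ can violate only live clauses.

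For a family $\mathcal F$ of polynomials, $\mathrm{el}_a(\mathcal F)$ is their elementary symmetric polynomial of order $a$. If $\mathcal F$ consists of the violation polynomials of $J$, then $\mathrm{el}_a(\mathcal F)=\binom{v_J}{a}$ on $\{0,1\}^N$.

### 2.3 Imported results

We use three Chernoff bounds for a sum $X$ of independent bits:

- if $\mathbb EX\le a$, then $\Pr[X\ge2a]\le e^{-a/3}$;
- if $\mathbb EX\le a$ and $s\ge6a$, then $\Pr[X\ge s]\le2^{-s}$;
- if $\mathbb EX\ge a$, then $\Pr[X\le a/2]\le e^{-a/8}$.

Hoeffding's lemma gives $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2/2}$ for $Y\in[-1,1]$. Ville's inequality says that a nonnegative supermartingale starting at 1 ever reaches $a$ with probability at most $1/a$.

Only Section 6 uses hypotheses, and both concern bounded-error randomized algorithms. *CNF-SETH* says that for each $\gamma>0$ there is $c$ such that SAT with $n$ variables and $n^c$ clauses has no $O(2^{(1-\gamma)n})$ algorithm. The length form $\mathrm{ETH}^{\rm len}_C$ says that SAT for formulas of length $s$ has no $2^{s/(\log s)^C}$ algorithm.

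**Imported Theorem 2.1** ([Li26b, Theorem 4.4]). *Consider approximating the noiseless $p_S(x)$ within $1/4$ on all consistent contexts, with error probability at most $1/3$.*

*(a) Under CNF-SETH, for each $\gamma\in(0,1)$ there are $K,c$ such that this is impossible in time $O(2^{(1-\gamma)N})$ for $\mathsf{BP}_{\lceil K\log N\rceil}$, and for $\mathsf{LD}_{\lceil K\log N\rceil}$, with $m\le N^c$.*

*(b) Under $\mathrm{ETH}^{\rm len}_C$, for each $\theta>0$ it is impossible in time $2^{N/(\log N)^{C+\theta}}$ for $\mathsf{LD}_3$ with $m\le36N^2$.*

## 3 Sparsifying clauses that may be violated

In Sections 3 and 4.1–4.2 we assume $\kappa\le L$ and put $D_0=L^{30\kappa}$.

**Lemma 3.1 (Sparsification with violations).** *Given a clause list $J$, one can compute deterministically, in time $\mathrm{poly}\cdot2^{O(N/\log N)}$, a collection of $2^{O(N/\log N)}$ $\kappa$-CNFs, called cells, such that:*

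*(a) no assignment satisfies two cells;*

*(b) every $w$ with $v_J(w)\le NL$ satisfies some cell;*

*(c) every cell has at most $D_0N$ clauses and leaves at most $D_0N$ clauses of $J$ live.*

*Proof sketch.* Insert the clauses one at a time, and branch on a subclause as soon as it occurs often. Declaring it false either shortens many clauses or spends much of the violation budget. Each can happen only rarely (Appendix A). □

Cells built for a random sublist also simplify the whole list.

**Definition 3.2.** A sublist $J$ of $\mathcal C$ is *$u$-representative* if every $\kappa$-CNF with at most $D_0N$ clauses that leaves at most $D_0N$ clauses of $J$ live leaves at most $uD_0^2N$ clauses of $\mathcal C$ live.

**Lemma 3.3.** *If $J$ contains each clause of $\mathcal C$ independently with probability $1/u$, then $J$ is $u$-representative with probability at least $1-2^{-10N}$.*

*Proof sketch.* Take a union bound over all small CNFs (Appendix A). □

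## 4 Counting with few violations

### 4.1 Two tools

Write
$$\mathcal E(A,D)=\kappa A\sqrt{\log D}\cdot\frac{(\log\log N)^{3/2}}{\sqrt{\log N}}.$$

**Theorem 4.1 (Summation, after [Ope26]).** *Let $\mathcal F_1,\dots,\mathcal F_g$, with $g\le L^2$, be families of integer polynomials in $w$ of degree at most $\kappa$, given by their monomials. Let $D\ge L$. Suppose that each polynomial involves at most $D$ variables, and that these numbers sum to at most $DN$. If $N\le\kappa A\le N^2$, then all the sums*
$$\sum_{w\in\{0,1\}^N}\ \prod_{j=1}^g\mathrm{el}_{a_j}(\mathcal F_j)(w),\qquad a_1+\dots+a_g\le A,$$
*can be computed deterministically in time $\mathrm{poly}\cdot2^{O(\mathcal E(A,D))}$.*

*Proof sketch.* Replace each occurrence of a variable by a linear form that depends on a parameter $z$. At $z=0$ nothing changes, and at many other points the sum splits into small blocks. After fixing a short linear sketch of $w$, the sum has low degree in $z$ and can be interpolated (Appendix B.1). □

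**Lemma 4.2 (Filter).** *Let $J$ have at most $D_0N$ clauses, let $0\le t\le NL$ and $K\ge1$, and put*
$$A_0=\min\{N+t+K,\ (N+t)\kappa\log\log N\}.$$
*A randomized procedure, in time polynomial in $N,D_0,K$, either reports failure or outputs a product $\Phi$ of $O(\kappa\log\log N)$ factors with the following structure.*

- *Each factor is an integer combination of elementary symmetric polynomials of one family, and the largest orders in the factors sum to $O(A_0)$.*
- *One family consists of the violation polynomials of $J$. The others have $O(A_0)$ members in total, each a sum of at most $6D_0$ of these polynomials.*

*With probability at least $9/10$, it outputs such a $\Phi$ with*
$$\Phi(w)\equiv\mathbf 1[v_J(w)\le t]\pmod{2^K}\qquad\text{for all }w\in\{0,1\}^N.$$

*Proof sketch.* Interpolation handles small values of $v_J$. Random subset sums remove all assignments with large $v_J$ simultaneously (Appendix B.2). □

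### 4.2 Moments

**Proposition 4.3.** *Let $J,\mathcal C_+,\mathcal C_-$ be sublists of $\mathcal C$, where $J$ is $u$-representative. Let $Q$ be a subcube, let $t,\ell\le NL$ and $K\ge1$, and define $A_0$ as above. The integers*
$$\sum_{w\in Q:\ v_J(w)\le t}\binom{v_{\mathcal C_+}(w)}{a}\binom{v_{\mathcal C_-}(w)}{b},\qquad a+b\le\ell,$$
*can be computed modulo $2^K$, with failure probability at most $2^{-10N}$, in time $\mathrm{poly}\cdot K^{O(1)}\cdot2^{O(\mathcal E(A_0+\ell,\ uD_0))}$.*

*Proof sketch.* Sparsify $J$. In each cell, one filter enforces the cell and another enforces $v_J\le t$. Then apply Theorem 4.1 (Appendix B.3). □

### 4.3 Error profiles

**Theorem 4.4.** *Given any context, a subcube $Q$ and $t\le m$, the numbers $|\{w\in Q:e_m(w)=j\}|$ for $j\le t$ can be computed, with failure probability at most $2^{-N}$, in time*
$$\mathrm{poly}\cdot2^{O(\kappa^{3/2}(N+t)(\log\log N)^2/\sqrt{\log N})}.$$

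*Proof sketch.* Encode errors as violated clauses and take the moment of order zero (Appendix B.3). □

Fixing bits one at a time finds an empirical risk minimizer whenever the optimum is at most $t$. The case $t=0$ gives the exact noiseless posterior predictive.

## 5 Bayesian inference with noise

### 5.1 Regular contexts

The algorithm uses the randomness of the noise only through the following condition.

**Definition 5.1.** A context is *regular around $w^*$* if, for all $i\le m$ and all $w$,
$$\big|e_i(w)-e_i(w^*)-\beta\,d_i(w,w^*)\big|\le\frac\beta2\,d_i(w,w^*)+\frac{4N}{\beta}.\tag{2}$$

**Lemma 5.2.** *Fix a task $w^*$ and any inputs. With probability at least $1-2^{-N}$ over the noise, the context is regular around $w^*$, and so is every context obtained from it by changing at most $N/\beta$ labels.*

**Lemma 5.3.** *If $S$ is regular around $w^*$, then for each $i$ the set $G_i=\{w:d_i(w,w^*)\le12N/\beta^2\}$ satisfies $\pi_{S_i}(G_i)\ge1-2^{-4N}$.*

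*Proof sketches.* On the examples where $w$ and $w^*$ disagree, the difference of their errors is a random walk with drift $\beta$. A maximal inequality controls all its prefixes. Condition (2) then makes the weight of every distant description negligible (Appendix C). □

### 5.2 The algorithm

**Theorem 5.4.** *Let $\eta\in(0,1/2)$ be rational. There is a randomized algorithm that runs in time $\mathrm{poly}\cdot2^{O(E)}$, with $E$ as in (1), on all inputs. On every context that is regular around some description, it satisfies statements 1 and 2 of Theorem A. It is not given that description.*

*Proof sketch.* Round $i$ starts from a reference in $G_{i-1}$. A random sublist of its agreement clauses defines a set that contains $G_i$ and on which the error count varies by $O(N/\beta)$. There a polynomial of degree $O(N)$ approximates the likelihood, and Proposition 4.3 gives the mass of every subcube. A sample from these masses is the next reference (Appendix C). □

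**Corollary 5.5.** *For every input distribution and every $m$, an in-context learner running in time $\mathrm{poly}\cdot2^{O(E)}$ has risk at most $R_m^*+4\cdot2^{-N}$.*

*Proof.* Threshold the estimate of $p_S(x)$ at $1/2$. The estimate is within $2^{-N}$ except with probability $2\cdot2^{-N}$. In that case a departure from the Bayes decision requires $|p_S(x)-1/2|\le2^{-N}$, so it adds at most $2\cdot2^{-N}$ to the conditional error. □

## 6 The hardness of inference with noise

Fix a rational $\eta\in(0,1/2)$.

**Proposition 6.1.** *Consider algorithms that, for every task, sequence of inputs and query, approximate the noisy $p_S(x)$ within $1/5$ with probability at least $3/4$ over the noise and their own coins. Both lower bounds of Imported Theorem 2.1 hold for these algorithms, with the context length multiplied by $O(N)$.*

**Proposition 6.2.** *Suppose the noisy $p_S(x)$ of $\mathsf{LD}_\kappa$ can be approximated within $1/4$, with bounded error, on all contexts in time $\mathrm{poly}(m)2^{o(N)}$. Then Max-$\kappa$-SAT with $N$ variables and $M$ clauses has a bounded-error algorithm with time $\mathrm{poly}(M)2^{o(N)}$.*

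*Proof sketches.* Repeating each example $O(N)$ times concentrates the posterior on the version space in the first case, and on the optimal assignments in the second (Appendix D). □

Thus, under $\mathrm{ETH}^{\rm len}_C$, inference with random noise at fixed locality $\kappa\ge3$ and unrestricted context length has exponent $N/\mathrm{polylog}\,N$ from both sides.

## 7 Related work

**Counting after ETH.** The closest work is [Li26b], whose noisy algorithm uses the error profiles of [Li26a]. These rest on the refutations [Ope26, Cla26], which our proofs do not invoke as black boxes. Gaspers [Gas26] extends the refutations to constraints with values in a ring. His Theorem 34 sums a weight of total width $O(N)$ over the solutions of an arbitrary fixed-width CNF, modulo a power of two. Proposition 4.3 differs in allowing violated clauses and weights that come from arbitrarily many constraints. Chen, Mao and Zhang [CMZ26, Appendix A] study the new SAT algorithms at growing width.

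**Sparsification.** Lemma 3.1 adapts the sunflower branching and the counting argument of [IPZ01, CIP06]. Disjoint branches were used for counting in [DHM+14]. The container theorem of Saxton and Thomason [ST15] also treats sets that span few edges, under codegree conditions. Lemma 3.3 is an Occam argument [BEHW87].

**Polynomials and sampling.** The filter combines the random parities of Razborov and Smolensky [Raz87, Smo87] with the geometric sampling rates used for probabilistic polynomials over the integers [BRS91, Tar93]. Sampling through subcube masses is from [JVV86].

**Planted problems.** Spectral methods find nearly satisfying assignments for sufficiently dense semirandom planted constraint systems [GHKM23]. Our target is the whole posterior, with no condition on the density or the scopes.

## 8 Open problems

**Open Problem 1.** Does Theorem A hold at every locality $o(\log N)$?

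**Open Problem 2.** At fixed locality, is subexponential inference possible for $\beta=N^{-c}$ with a constant $c>0$?

**Open Problem 3.** Can the noisy posterior predictive be computed exactly, or deterministically, in time $\mathrm{poly}(m)2^{o(N)}$ on regular contexts?

## A Proofs for Section 3

Longer proofs are divided into numbered steps.

### Proof of Lemma 3.1

**⟨1⟩1. The procedure.** Put $\alpha=L^4$, $\Lambda=L^{15}$, $\theta_0=L^5$, and $\theta_p=\Lambda^{2p-1}$ for $p\ge1$.

A state consists of a CNF $\Gamma$, a list of *waiting* clauses, and a multiset of clauses called *items*. An item may be tagged with a position in $J$. Initially all of $J$ waits, $\Gamma$ is empty, and there are no items.

For a clause $H$ with $1\le|H|\le j\le\kappa$, call $(j,H)$ *heavy* if at least $\theta_{j-|H|}$ items of width $j$ contain $H$. Repeatedly apply the first applicable rule.

1. If more than $NL$ items are empty, abandon the branch.
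2. If there is a heavy pair, choose one with least $j$ and, subject to that, largest $|H|$. Branch into two cases.
   - *True.* Add $H$ to $\Gamma$. Discard all items and waiting clauses that contain $H$. Create one untagged item $H$.
   - *False.* Add to $\Gamma$ the unit clauses that falsify $H$. Replace each item $C\supseteq H$ of width $j$ by a new item $C\setminus H$, keeping its tag if it has one.
3. If a clause is waiting, turn it into an item tagged with its position.
4. Output $\Gamma$ as a cell and end the branch.

**⟨1⟩2.** *Each $w$ is consistent with exactly one branch. If $v_J(w)\le NL$, that branch is not abandoned.*

PROOF: The two cases of rule 2 partition the assignments. Along the branch of $w$, induction shows that untagged items are true under $w$, and that each tagged item has the truth value of its original clause. Tags are distinct, so at most $v_J(w)$ items are empty.

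From now on fix any finite initial part of any branch.

**⟨1⟩3.** *For $1\le|G|\le p$, at most $2\theta_{p-|G|}$ items of width $p$ contain the clause $G$ at any time.*

PROOF: Consider a step that creates items of width $p$. Suppose first that it uses rule 3, or rule 2 with $j>p$. Then $(p,G)$ was not heavy, so the count was below $\theta_{p-|G|}$. Rule 3 and a true answer add at most one.

A false answer adds items containing $G$ only if $G\cap H=\emptyset$. It then adds one for each item of width $j$ that contains $H\cup G$. By the maximality of $H$, there are fewer than $\theta_{j-|H|-|G|}=\theta_{p-|G|}$ of these.

The remaining case is a true answer with $j=|H|=p$. It replaces several copies of $H$ by one, so the count does not rise.

**⟨1⟩4.** *After a true answer on $H$, the branch never branches on $H$ again.*

PROOF: Right after that answer, one item and no waiting clause contains $H$. While at most one item contains $H$, no superset of $H$ is in a heavy pair, so no true answer creates an item containing $H$. All other operations only move, shorten or discard clauses.

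**⟨1⟩5.** *The number $I_p$ of items of width $p$ ever created is at most $2N\theta_p/\alpha$.*

PROOF: Empty items are never removed, and by ⟨1⟩3 one step creates at most $2\theta_0$ of them. So $I_0\le NL+2\theta_0\le2N\theta_0/\alpha$.

Let $p\ge1$. An item of width $p$ has one of four fates:

- (i) it is discarded by a true answer on a clause equal to it;
- (ii) it is discarded by a true answer on a shorter clause;
- (iii) it is replaced by a shorter item;
- (iv) it survives.

Let $R_p$ count the items with fates (ii)–(iv). There are at most $I_h$ true answers on clauses of width $h$, because each creates an item of that width. Apply ⟨1⟩3 to those clauses for (ii), and to the $2N$ literals for (iv). This gives
$$R_p\le\sum_{h=1}^{p-1}2\theta_{p-h}I_h+\sum_{h=0}^{p-1}I_h+4N\theta_{p-1}.$$
We have $\theta_{p-h}\theta_h=\theta_p/\Lambda$ for $1\le h<p$, and $\theta_h\le\theta_0\theta_p/\Lambda$ for $0\le h<p$. By induction and $\kappa\le\alpha$, it follows that $R_p\le10N\theta_0\theta_p/\Lambda$.

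A true answer of width $p$ gives fate (i) to at most $2\theta_0$ items. By ⟨1⟩4, the item that it creates is counted in $R_p$. Hence
$$I_p\le(2\theta_0+1)R_p\le30N\theta_p/L^5\le2N\theta_p/\alpha.$$

**⟨1⟩6. Q.E.D.**

PROOF: Every use of rule 2 or 3 creates an item. So a branch has at most $\sum_pI_p\le N\theta_\kappa$ such steps. The procedure therefore terminates, and ⟨1⟩2 gives (a) and (b).

A cell has at most $\kappa N\theta_\kappa\le D_0N$ clauses. If a clause of $J$, or its item, was discarded, then that clause contains a clause of the cell. Thus every live clause has a surviving item, which gives (c).

A false answer with $j-|H|=p$ creates at least $\theta_p$ items of width $p$. By ⟨1⟩5, a branch has at most $2\kappa N/\alpha$ false answers. Their positions determine the branch, so the number of branches is at most
$$\sum_{i\le2\kappa N/\alpha}\binom{N\theta_\kappa}{i}\le(e\alpha\theta_\kappa)^{2\kappa N/\alpha}=2^{O(N/\log N)}.$$
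There are never more than $|J|$ items, and each has at most $2^\kappa\le2N$ subclauses. So each step takes polynomial time. Finally, $N\theta_\kappa=2^{O(\log^2N)}$. □

### Proof of Lemma 3.3

A CNF with an empty clause leaves nothing live. There are at most $(2N+1)^{\kappa D_0N}\le e^{D_0^2N/16}$ other CNFs to consider.

Fix one that leaves more than $uD_0^2N$ clauses of $\mathcal C$ live. The number of these clauses in $J$ has mean above $D_0^2N$. It is therefore at most $D_0N$ with probability at most $e^{-D_0^2N/8}$. The union bound gives $e^{-D_0^2N/16}\le2^{-10N}$. □

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

The required sums are the coefficients of total degree at most $A$ in
$$Z(U)=\sum_w\ \prod_{j=1}^g\ \prod_{f\in\mathcal F_j}\big(1+U_jf(w)\big).$$
Throughout we drop terms of higher degree in $U$. At most $(A+1)^g=2^{O(\log^3N)}$ monomials in $U$ remain.

**⟨1⟩1.** *We may assume that each variable occurs in at most $D$ polynomials.*

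PROOF: At most $N/L$ variables occur in more than $DL$ polynomials. Enumerate their values and substitute them. Keep them as unused variables, and divide out the resulting power of two. Replace $D$ by $DL\le D^2$.

Put $b=\lceil\log\log N\rceil$, $q=2^b$ and $d=\lfloor(\log N)/(2b)\rfloor$. The *nodes* are the $B=q^d\le\sqrt N$ elements of $(\mathbb F_2^b)^d$. A *wire* is a pair consisting of a polynomial and a variable in it.

**⟨1⟩2.** *Variables and polynomials can be placed at nodes so that each node holds at most $2N/B$ variables, and at most $5D^2N/B^2$ wires join the polynomials at any node $p$ to the variables at any node $p'$.*

PROOF: Spread the variables evenly, and then place the polynomials one at a time. Call $(p,p')$ full if it has at least $4D^2N/B^2$ wires. The variables at $p'$ have at most $2DN/B$ wires, so $(p,p')$ is full for at most $B/(2D)$ nodes $p$.

The next polynomial touches at most $D$ nodes $p'$. Hence some $p$ is full with none of them, and we place the polynomial there. This adds at most $D\le D^2N/B^2$ wires to any pair.

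For each displacement $a$, divide the wires of the pairs $(p,p+a)$ into at most $5D^2N/B^2$ *bundles*, each with at most one wire for every $p$. There are at most $5D^2N/B$ bundles in total.

**⟨1⟩3.** *Each wire $\omega$ has a linear form $y_\omega(w;z)$ in $w$, with coefficients in $\mathbb Z[z]$ of degree at most $3d$, such that:*

- *$y_\omega(w;0)$ is the variable of $\omega$;*
- *if the polynomial of $\omega$ is at $p$ and $i\in[d]$, then $y_\omega(w;1/i)$ involves only variables at nodes $p'$ with $p'_i=p_i$;*
- *the absolute values of all its integer coefficients sum to at most $N^2$.*

PROOF: Let
$$T(s)=\begin{pmatrix}1-s^2&2s-s^3\\-s&1-s^2\end{pmatrix}.$$
Then $\det T=1$, $T(0)$ is the identity, and $T(1)$ is a signed swap. For nonzero $c\in\mathbb F_2^b$, let $T_c(s)$ be the $q\times q$ matrix that acts as $T(s)$ on each pair $\{c',c'+c\}$. Let $T_0(s)$ be the identity. Define
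$$M_a(z)=\bigotimes_{i=1}^dT_{a_i}(1-iz).$$

For a bundle with displacement $a$, let $\zeta_{p'}$ be its variable at node $p'$, or 0 if it has none. Give its wire with polynomial at $p$ the form $\pm(M_a(z)\zeta)_p$. The matrix $M_a(0)$ is a signed translation by $a$, so one choice of sign gives the first property. At $z=1/i$ the $i$-th tensor factor is the identity, which gives the second. The coefficient sum is at most $(6(d+1)^3)^d\le N^2$.

**⟨1⟩4.** *Let $\delta=\big\lceil\sqrt{18d\ln(15D^2dL^2)}\big\rceil=O(\sqrt{d\log D})$. The coefficients of the powers $z^j$ with $j>\delta$, over all wires, span a space of linear forms in $w$ of dimension at most $N/L^2$.*

PROOF: The degree of a rational function is the degree of its numerator minus that of its denominator. With $\phi=1-s^2$ and $\psi=2s-s^3$,
$$T(s)=\begin{pmatrix}1&0\\\phi/\psi&1\end{pmatrix}\begin{pmatrix}\psi&0\\0&-1/\psi\end{pmatrix}\begin{pmatrix}\phi/\psi&1\\1&0\end{pmatrix}.$$
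Taking direct sums and tensor products gives $M_a=X\Delta Y$, where all entries of $X$ and $Y$ have degree at most 0 in $z$ and $\Delta$ is diagonal.

The degree of a uniformly chosen diagonal entry of $\Delta$ is three times a sum of at most $d$ independent uniform signs. By Hoeffding's bound, at most $Be^{-\delta^2/(18d)}$ entries have degree above $\delta$.

Each coordinate of $Y\zeta$ is a power series in $1/z$ whose coefficients are linear in $\zeta$. At every position where $\Delta$ has degree above $\delta$, require the first $3d$ coefficients to vanish. Then $\Delta Y\zeta$, and hence $M_a\zeta$, has degree at most $\delta$. So the high coefficients of one bundle have rank at most $3dBe^{-\delta^2/(18d)}$. Summing over the bundles gives the claim.

Choose a basis among these forms, and let $\operatorname{sk}(w)$ be the vector of their values. On $\{0,1\}^N$ it lies in a box of $(2N^2+1)^{N/L^2}=2^{O(N/\log N)}$ integer points. The value $s=\operatorname{sk}(w)$ determines, by linear algebra, the part $H^s_\omega(z)$ of $y_\omega(w;z)$ consisting of the powers above $\delta$.

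Let $Z_s(z)$ be the sum defining $Z$, restricted to $\operatorname{sk}(w)=s$, with the variable of every wire $\omega$ replaced by $y_\omega(w;z)-H^s_\omega(z)$.

**⟨1⟩5.** *We have $Z=\sum_sZ_s(0)$. With $\nu=\lfloor\kappa A\delta/d\rfloor+1$, the polynomial $Z_s$ is determined by its residues modulo $(z-1/i)^\nu$ for $i\in[d]$.*

PROOF: The first claim follows from $H^s_\omega(0)=0$. On the set $\operatorname{sk}(w)=s$, every substituted form has degree at most $\delta$ in $z$. Each retained term is a product of at most $A$ polynomials of degree at most $\kappa$ in these forms. So $\deg_zZ_s\le\kappa A\delta<d\nu$, and the Chinese remainder theorem applies.

**⟨1⟩6.** *Each residue can be computed in time $\mathrm{poly}\cdot\big(2^{N/\log N}\binom{qN+\nu}{\nu}\big)^{O(1)}$.*

PROOF: Fix $s$ and $i$, put $\tau=z-1/i$, and work modulo $\tau^\nu$. For $c\in\mathbb F_2^b$, *slice $c$* consists of the nodes whose $i$-th coordinate is $c$. Its vector $w^c$ of variables has at most $2N/q$ entries.

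For a wire whose polynomial lies in slice $c$, step ⟨1⟩3 gives
$$y_\omega(w;z)=y_\omega(w^c;1/i)+y'_\omega(\tau w;z),$$
where $y'_\omega$ is linear in its first argument and polynomial in $z$. Replace $\tau w$ by a vector $\xi$ of $N$ indeterminates. The product of the factors in slice $c$ then has the form $\sum_\gamma G_{c,\gamma}(w^c)\,\xi^\gamma$, with coefficients that are polynomials in $\tau$ and $U$. For every value of $w^c$, multiplication of truncated polynomials computes all coefficients with $|\gamma|<\nu$.

Substituting $\xi=\tau w$ shows that the full product is
$$\sum_{(\gamma_c):\ \sum_c|\gamma_c|<\nu}\tau^{\sum_c|\gamma_c|}\;w^{\sum_c\gamma_c}\prod_cG_{c,\gamma_c}(w^c)\pmod{\tau^\nu}.$$
There are at most $\binom{qN+\nu}{\nu}$ terms. A monomial in $w$ factors over the slices, so each term is a product of $q$ functions, one of each $w^c$.

The sketch is additive over the slices. To sum a term over $\operatorname{sk}(w)=s$, tabulate each of its $q$ functions by contribution to the sketch, and convolve the tables. Every partial sum is the sketch of a Boolean vector, so it stays in the box.

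The substituted forms have a common denominator of polynomial length. Once it is cleared, every number in the computation is a sum of at most $2^{\mathrm{poly}}$ products of polynomially many integers of polynomial length. So all bit lengths are polynomial.

**⟨1⟩7. Q.E.D.**

PROOF: Since $\kappa A\ge N$ and $\delta\ge\sqrt d$, we have $\nu\ge N/\sqrt{\log N}$. Therefore $\log\binom{qN+\nu}{\nu}=O(\nu\log\log N)$. Also $\nu=O\big(\kappa A\sqrt{\log D\cdot\log\log N/\log N}\big)$. The product is $O(\mathcal E(A,D))$, and this absorbs every term $O(N/\log N)$ in the exponent. □

### B.2 Proof of Lemma 4.2

**⟨1⟩1. The construction.** If the first term attains the minimum in $A_0$, use the *modular* version, with $r=256\max\{N,t,K\}$ and the single scale $\sigma=0$. Otherwise use the *exact* version, with $r=256\max\{N,t\}$ and scales $\sigma=0,\dots,\lceil\log D_0\rceil$.

At scale $\sigma$, draw $r$ independent sublists of $J$, including each clause independently with probability $1/(2^\sigma r)$. Report failure if a sublist has more than $6D_0$ clauses. Let $F_{\sigma,j}$ be the sum of the violation polynomials in the $j$-th sublist, and put
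$$\Theta_\sigma=\sum_{I\subseteq[r],\ |I|\le r/32}\ \prod_{j\in I}F_{\sigma,j}\prod_{j\notin I}(1-F_{\sigma,j}).$$
This polynomial is symmetric and multilinear in the $F_{\sigma,j}$. Its coefficient on $\mathrm{el}_a$ is the integer $\sum_{j\le r/32}(-1)^{a-j}\binom aj$.

Newton interpolation gives integers $c_0,\dots,c_r$ such that $\Psi(v)=\sum_ac_a\binom va$ equals $\mathbf 1[v\le t]$ for $v=0,\dots,r$. Output
$$\Phi=\Psi(v_J)\prod_\sigma\Theta_\sigma,$$
writing each $\binom{v_J}a$ as an elementary symmetric polynomial. This has the required structure. The probability of reporting failure is at most $N^{O(1)}2^{-6D_0}=o(1)$.

Fix $w$, and write $v=v_J(w)$.

**⟨1⟩2.** *If $v\le t$, then $\Phi(w)=1$ except with probability $L^22^{-8N}$.*

PROOF: At each scale, the expected number of nonzero $F_{\sigma,j}(w)$ is at most $t\le r/256$. So at most $r/32$ are nonzero, except with probability $2^{-r/32}\le2^{-8N}$. The terms with $|I|>r/32$ then vanish. Including them gives $\Theta_\sigma=\prod_j(F_{\sigma,j}+1-F_{\sigma,j})=1$. There are at most $L^2$ scales, and $\Psi(v)=1$.

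**⟨1⟩3.** *If $v>t$, then $\Phi(w)\equiv0\pmod{2^K}$ except with probability $e^{-4N}$.*

PROOF: If $v\le r$, then $\Psi(v)=0$. Let $v>r$.

In the modular version, call $j$ *blocking* if $F_{0,j}(w)$ is odd. This has probability $(1-(1-2/r)^v)/2\ge1/8$.

In the exact version, choose $\sigma$ with $x=v/(2^\sigma r)\in[1,2]$. Such a scale exists because $v\le D_0N$. Call $j$ *blocking* if $F_{\sigma,j}(w)=1$. This has probability at least $x4^{-x}\ge1/8$.

In both versions more than $r/16$ indices are blocking, except with probability $e^{-r/64}\le e^{-4N}$. Every term of $\Theta_\sigma$ then has at least $r/32$ factors $1-F_{\sigma,j}$ with $j$ blocking. So $\Theta_\sigma(w)$ is divisible by $2^K$ in the modular version, and is zero in the exact version. The other factors of $\Phi(w)$ are integers.

**⟨1⟩4. Q.E.D.** Take a union bound over the $2^N$ assignments. □

### B.3 Moments and error profiles

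**Proof of Proposition 4.3.**

**⟨1⟩1.** *It suffices to compute the sums over the solutions of one cell, using only live clauses.*

PROOF: Apply Lemma 3.1 to $J$. Since $t\le NL$, every $w$ in the sums satisfies exactly one cell $\Gamma$. On the solutions of $\Gamma$, deleting the clauses that are not live changes none of $v_J$, $v_{\mathcal C_+}$, $v_{\mathcal C_-}$.

At most $D_0N$ clauses of $J$ and at most $uD_0^2N$ clauses of $\mathcal C$ remain. If the latter bound fails, the algorithm stops. Its time bound thus holds even when $J$ is not representative.

**⟨1⟩2.** *The sums for one cell can be computed modulo $2^K$ within the stated time, with success probability at least $7/10$.*

PROOF: Use Lemma 4.2 three times: with threshold 0 for $\Gamma$, with threshold 0 for the unit clauses defining $Q$, and with threshold $t$ for the live part of $J$. Multiply the three filters by the two binomial coefficients, written as elementary symmetric polynomials. With probability at least $7/10$ all three filters are correct. The sum of this product over the cube is then congruent to the desired sum.

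Expanding gives an integer combination of $2^{O(\log^3N)}$ sums of the kind in Theorem 4.1. They involve $O(\kappa\log\log N)\le L^2$ families and total order $A=O(A_0+\ell)$. We may take $A\ge N$, and $\kappa A\le NL^{O(1)}\le N^2$. The conditions on variables hold with $D=uD_0^{O(1)}$.

**⟨1⟩3. Q.E.D.** For each cell, repeat ⟨1⟩2 $O(N)$ times and take the majority answer. Add the answers over the cells. □

**Proof of Theorem 4.4.** If $\kappa>L$ or $t>NL$, enumeration meets the bound. Otherwise, for each example $(x,y)$ and each pattern on $R(x)$ that gives a label other than $y$, list the clause on $R(x)$ that forbids this pattern. A description violates exactly one clause of an example that it mislabels, and none of any other example. Hence $v_{\mathcal C}=e_m$.

Apply Proposition 4.3 with $J=\mathcal C$, $u=1$, $\ell=0$ and $K=N+1$, for each threshold $0,\dots,t$, and take differences. The counts are less than $2^K$, so they are exact. Here $A_0=O(N+t)$ and $\log D_0=O(\kappa\log\log N)$. □

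## C Proofs for Section 5

**Proof of Lemma 5.2.** Fix $w$. An example on which $w$ and $w^*$ agree contributes 0 to $e_i(w)-e_i(w^*)$. Every other example contributes an independent sign of mean $\beta$. Write $d_i=d_i(w,w^*)$ and $Y_i=e_i(w)-e_i(w^*)-\beta d_i$.

By Hoeffding's lemma, $\exp(\pm\beta Y_i-\beta^2d_i/2)$ is a supermartingale for each choice of sign. By Ville's inequality,
$$|Y_i|\le\beta d_i/2+2N/\beta\qquad\text{for all }i,$$
except with probability $2e^{-2N}$. The union over $w$ has probability at most $2^{N+1}e^{-2N}\le2^{-N}$. Changing one label changes each $Y_i$ by at most 2, so (2) survives $N/\beta$ changes. □

**Proof of Lemma 5.3.** For $w\notin G_i$, condition (2) gives $e_i(w)-e_i(w^*)>6N/\beta-4N/\beta=2N/\beta$. Since $\mu\le e^{-2\beta}$, we get $\pi_{S_i}(w)\le e^{-4N}\pi_{S_i}(w^*)$. The total mass of such $w$ is at most $2^Ne^{-4N}\le2^{-4N}$. □

**Proof of Theorem 5.4.** If $m>2^N$ or $\kappa>L$, enumeration meets the time bound. The case $m=0$ is immediate. Otherwise let $u$ be the power of two with $\beta^{-2}\le u<2\beta^{-2}$, and suppose that $S$ is regular around $w^*$.

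**⟨1⟩1.** *One can compute in polynomial time a rational polynomial $\varphi$ of degree $\ell=O(N)$ such that*
$$\mu^p\le\varphi(p)\le\mu^p+2^{-5N}\qquad\text{for all integers }|p|\le350N/\beta.$$

PROOF: If $\beta\ge1/8$, interpolate at these $O(N)$ integers. Otherwise put $\epsilon=1-\mu\le2\beta\le1/4$, so that $\mu^p=\sum_{j\ge0}\binom pj(-\epsilon)^j$. In the stated range,
$$\sum_{j\ge0}\Big|\binom pj\Big|(2\epsilon)^j\le(1-2\epsilon)^{-|p|}\le e^{4\epsilon|p|}\le e^{2800N}.$$
Truncating after degree $\ell$ therefore has error at most $2^{-\ell}e^{2800N}$. This is at most $2^{-5N-1}$ for a suitable $\ell=O(N)$. Add $2^{-5N-1}$ to the truncation.

**⟨1⟩2. Round $i$.** The algorithm runs rounds $i=1,\dots,m$. Each begins with a reference $\hat w$, which is arbitrary in round 1.

For each $j\le i$ and each pattern on $R(x_j)$ that gives a label other than $h_{\hat w}(x_j)$, put the clause forbidding this pattern in $\mathcal C$. Put it also in $\mathcal C_+$ if $h_{\hat w}(x_j)=y_j$, and in $\mathcal C_-$ otherwise. Then
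$$v_{\mathcal C}(w)=d_i(w,\hat w),\qquad P(w):=e_i(w)-e_i(\hat w)=v_{\mathcal C_+}(w)-v_{\mathcal C_-}(w).$$

Draw $J$ by keeping each clause independently with probability $1/u$, and let $\Omega=\{w:v_J(w)\le50N\}$. Let $\tilde\pi$ be proportional to $\varphi(P(w))$ on $\Omega$ and zero elsewhere. The round samples from $\tilde\pi$, as described in ⟨1⟩5, and passes the sample on as the next reference.

In ⟨1⟩3–⟨1⟩5 assume $\hat w\in G_{i-1}$, so that $d_i(\hat w,w^*)\le13N/\beta^2$. This holds in round 1 because $G_0$ is the whole cube.

**⟨1⟩3.** *Except with probability $2\cdot2^{-10N}$, the list $J$ is $u$-representative and*
$$G_i\subseteq\Omega\subseteq\{w:v_{\mathcal C}(w)\le100uN\}.$$

PROOF: The first assertion is Lemma 3.3. For $w\in G_i$, the triangle inequality gives $v_{\mathcal C}(w)\le25uN$, so $\Pr[w\notin\Omega]\le e^{-25N/3}$. If $v_{\mathcal C}(w)>100uN$, then $\Pr[w\in\Omega]\le e^{-100N/8}$. The union bound gives $2^Ne^{-8N}\le2^{-10N}$.

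Assume from now on that this event holds.

**⟨1⟩4.** *$\tilde\pi$ is a distribution within statistical distance $2\cdot2^{-4N}$ of $\pi_{S_i}$.*

PROOF: For $w\in\Omega$ we have $d_i(w,w^*)\le213N/\beta^2$. Applying (2) to $w$ and to $\hat w$ gives
$$|P(w)|\le\frac{3\beta}2\cdot\frac{226N}{\beta^2}+\frac{8N}\beta\le\frac{350N}\beta.$$
By ⟨1⟩1, replacing $\mu^P$ by $\varphi(P)$ on $\Omega$ adds nonnegative weight of total at most $2^{-4N}$. The original total is at least 1, because $\hat w\in\Omega$ and $P(\hat w)=0$. So $\tilde\pi$ is within $2^{-4N}$ of $\pi_{S_i}$ conditioned on $\Omega$. By Lemma 5.3 and $G_i\subseteq\Omega$, the conditioning costs at most another $2^{-4N}$.

**⟨1⟩5.** *The unnormalized $\tilde\pi$-weight of any subcube can be computed exactly in time $\mathrm{poly}\cdot2^{O(E)}$, with failure probability at most $2^{-10N}$.*

PROOF: The polynomial $\varphi(X-Y)$ is a rational combination of the products $\binom Xa\binom Yb$ with $a+b\le\ell$. So the moments of Proposition 4.3, with $t=50N$, suffice.

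For $0\le v\le100uN$ we have $\binom va\le(100u)^aN^a/a!\le(100u)^ae^N$. Each moment is thus a nonnegative integer below $2^{4N}(100u)^\ell$. It is determined by its residue for $K=4N+\lceil\ell\log(100u)\rceil=O(N\lambda)$. For these parameters,
$$A_0+\ell=O\big(N\min\{\lambda,\kappa\log\log N\}\big),\qquad\log(uD_0)=O(\lambda+\kappa\log\log N).$$
The exponent in Proposition 4.3 is therefore $O(E)$.

To sample from $\tilde\pi$, choose the bits in order using ratios of subcube weights, each rounded to $5N$ binary places. The rounding error is at most $N2^{-5N}\le2^{-4N}$ in total. To compute $\tilde\pi\{w:h_w(x)=1\}$, add the weights of at most $2^\kappa\le2N$ subcubes on $R(x)$ and normalize. Either task uses $O(N)$ weights.

**⟨1⟩6. Q.E.D.**

PROOF: Suppose a round starts in $G_{i-1}$. By ⟨1⟩3–⟨1⟩5, its output is within $O(2^{-4N})$ of $\pi_{S_i}$. By Lemma 5.3, the output lies in $G_i$ except with probability $O(2^{-4N})$.

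There are at most $2^N$ rounds. So round $m$ starts in $G_{m-1}$ except with probability $O(2^{-3N})$. Its sample is therefore within $O(2^{-3N})\le2^{-N}$ of $\pi_S$. Its value $\tilde\pi\{w:h_w(x)=1\}$ is within $2\cdot2^{-4N}$ of $p_S(x)$, except with probability at most $2^{-N}$.

The time bound for a round does not use regularity. If the computed weights ever fail to define probabilities, the algorithm stops with an arbitrary answer. □

Theorem A follows from Lemma 5.2 and Theorem 5.4.

## D Proofs for Section 6

**Proof of Proposition 6.1.** Let $S$ be a consistent context, and let $w^*$ be any description consistent with it. Repeat each example $\lfloor12N/\beta^2\rfloor+1$ times, and flip each label independently with probability $\eta$. The result $S'$ is a noisy context for the task $w^*$, and producing it does not require knowing $w^*$.

All descriptions consistent with $S$ have the same error count on $S'$. Every other description disagrees with $w^*$ on more than $12N/\beta^2$ examples of $S'$. By Lemmas 5.2 and 5.3, with probability at least $1-2^{-N}$ the noisy posterior of $S'$ is within $2^{-4N}$ of the noiseless posterior of $S$.

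An algorithm as in the statement therefore approximates the noiseless $p_S(x)$ within $1/5+2^{-4N}\le1/4$, with probability at least $3/4-2^{-N}\ge2/3$. The reduction takes polynomial time. Apply Imported Theorem 2.1, using $\theta/2$ in part (b) to absorb this overhead. □

**Proof of Proposition 6.2.** Remove tautological and empty clauses, which does not change the optimal assignments. Each remaining clause is a positive example of $\mathsf{LD}_\kappa$. Repeat it $R=\lceil(N+4)/\log(1/\mu)\rceil$ times. The non-optimal assignments then have posterior mass at most $2^N\mu^R\le1/16$.

Query the first unit vector, whose label is $w_1$, and round the estimate to a bit $b$. The event $w_1=b$ has posterior probability at least $1/4$, so some optimal assignment has $w_1=b$. Substitute this value and continue with the next variable. Taking medians of repeated estimates makes all $N$ steps correct with probability at least $2/3$. □
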